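# The P² Streaming Quantile Estimator Is Consistent Under a Finite Mean and Can Fail Without One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The P² algorithm of Jain and Chlamtac estimates a quantile of a data stream from five moving markers. It has been used since 1985, but we know of no proof that it converges. Each observation is labelled once, by the markers in force when it arrives, so we analyze P² as learning from a converging supervisor. We prove that it is strongly consistent at every quantile level for every continuous distribution with a finite mean. The moment condition is sharp. For nonnegative data with an infinite mean, the estimate of the median, or of any quantile of level $1-1/m$, almost surely fails to converge to that quantile. We also prove a central limit theorem with an explicit efficiency.

**Keywords:** Streaming Quantiles, Online Learning, Stochastic Approximation

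## 1 Introduction

In simulation and systems monitoring, percentiles of a long stream must often be reported without storing the stream. A standard tool is the P² algorithm [1], which is implemented in Boost.Accumulators and Apache Commons Math. It needs no tuning. It keeps five markers, counts the observations that fall below each, and moves the markers by parabolic interpolation. However, the counts are stale: an observation is compared with the markers once and then discarded, while the markers keep moving. Whether the output converges to the true quantile appears to have remained open, even for independent data.

Balakrishna et al. [2] meet a similar difficulty in imitation learning. Their learner receives labels from intermediate supervisors and is judged against the last one. They split its regret into a standard term and a drift term, and show that the drift is harmless if its Cesàro means vanish. This paper carries that idea over to P². Here the supervisors are produced by the algorithm itself, so control of the drift must be proved and cannot be assumed.

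The main contribution is a sharp consistency theorem for the unmodified algorithm. A finite mean suffices at every level. For data bounded below it is also necessary at the median and at the 75th, 90th, 95th and 99th percentiles, among others. Necessity is unexpected, because sample quantiles are consistent with no moment assumption. We then determine the asymptotic variance, which for a Gaussian median exceeds that of the sample median by about 0.5%.

## 2 Related Work

Jain and Chlamtac [1] supported P² by simulation, and Raatikainen [3] extended it to several quantiles. Arandjelović et al. [4] regard it as ad hoc and note the resulting concern for applications that need well-understood failure modes. Quantile sketches have worst-case guarantees, but their memory grows with the required accuracy [5, 6]. The closest negative result that we know is that of Cormode et al. [7], who construct hard inputs for a different heuristic, the t-digest.

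The closest positive results concern stochastic approximation [8], including Tierney's asymptotically efficient quantile estimator [9]. Those methods keep their step sizes under explicit control. In P² the steps depend on the sample extremes, are correlated with the direction of movement, and change discontinuously when markers approach each other. Besides the idea from [2], we use the perturbed test function technique of stochastic approximation [10] and Fabian's central limit theorem [11].

## 3 Converging Markers and Preliminaries

### 3.1 The P² Algorithm

Fix $p\in(0,1)$ and let $(p_1,\dots,p_5)=(0,\frac p2,p,\frac{1+p}2,1)$. The algorithm keeps heights $q_1<\dots<q_5$ and integer ranks $r_1<\dots<r_5$. Initially the heights are the first five observations in increasing order, and $r_i=i$. Observation $X_n$, $n\ge6$, is processed as follows.

1. Set $q_1\leftarrow\min(q_1,X_n)$ and $q_5\leftarrow\max(q_5,X_n)$. Add one to $r_5$, and to $r_i$ for each $i\in\{2,3,4\}$ with $X_n<q_i$.
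2. For $i=2,3,4$ in turn, put
$$A=r_i-r_{i-1},\quad B=r_{i+1}-r_i,\quad L=q_i-q_{i-1},\quad R=q_{i+1}-q_i,\quad e=1+(n-1)p_i-r_i .$$
Let $d=1$ if $e\ge1$ and $B>1$, let $d=-1$ if $e\le-1$ and $A>1$, and let $d=0$ otherwise. If $d\ne0$, propose the height $q_i+d\gamma$, where
$$\gamma=\frac1{A+B}\Big[(A+d)\frac RB+(B-d)\frac LA\Big].$$
Accept it if it lies in $(q_{i-1},q_{i+1})$. Otherwise use $q_i+R/B$ when $d=1$ and $q_i-L/A$ when $d=-1$. Add $d$ to $r_i$.

We write $q_i(n)$ and $r_i(n)$ for the values after $X_n$, and $d_i(n)$ and $\gamma_i(n)$ for the move and proposed length. The estimate is $q_3(n)$. For any sequence, $\Delta z_n=z_n-z_{n-1}$.

### 3.2 Markers as Supervisors

**Assumption 3.1. Data:** The $X_n$ are independent with a common continuous distribution function $F$. We write $\bar F=1-F$.

**Definition 3.1. Supervisor:** Marker $i$ defines the labeller $\psi^i_n(x)=\mathbf 1\{x<q_i(n)\}$. Observation $X_n$ receives the label $\psi^i_{n-1}(X_n)$.

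**Definition 3.2. Regret:** The regret against the last supervisor is the true rank error of the output,
$$\mathrm{Regret}_n=\Big|\sum_{t\le n}\psi^3_n(X_t)-pn\Big| .$$

**Definition 3.3. Residual, gain and drift:** Let $e_i(n)=1+(n-1)p_i-r_i(n)$. For $i\in\{2,3,4\}$, let
$$a_i=\frac{p_i-p_{i-1}}{(p_{i+1}-p_i)(p_{i+1}-p_{i-1})},\qquad b_i=\frac{p_{i+1}-p_i}{(p_i-p_{i-1})(p_{i+1}-p_{i-1})},$$
$$G_i=a_i(q_{i+1}-q_i)+b_i(q_i-q_{i-1}),\qquad D_i(n)=|\Delta q_{i-1}(n)|+|\Delta q_{i+1}(n)|+\frac{G_i(n-1)}n .$$

## 4 Regret Analysis

We first compare a marker's moves with the labels of a fixed supervisor. We then ask when the drift left over is harmless. All proofs are in the supplementary material.

### 4.1 Finite Mean

**Lemma 4.1.** For $n\ge n_0(p)$ and $i\in\{2,3,4\}$, the conditions $A,B>1$ always hold, $|e_i(n)|<1$, and
$$d_i(n)=p_i-\psi^i_{n-1}(X_n)-\Delta e_i(n).\tag{1}$$
Every proposal satisfies
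$$n\gamma_i(n)=(a_iR+b_iL)(1+O(1/n))=G_i(n-1)+O(D_i(n)),\tag{2}$$
and $|\Delta G_i(n)|=O(D_i(n))$. A proposal is rejected exactly when it is at least the gap in the direction of the move. The actual step is then shorter than the proposal.

**Lemma 4.2.** Let $u\in\mathbb R$ and $n_0<s\le n$. For $s\le t\le n$, let $v_t\ge0$ vanish unless $q_i(t-1)\ge u$. Then
$$v_td_i(t)\le v_t\big(p_i-\mathbf 1\{X_t<u\}\big)+\epsilon_t,\qquad \Big|\sum_{t=s}^n\epsilon_t\Big|\le v_s+v_n+\sum_{t=s+1}^n|\Delta v_t|,$$
where $\epsilon_t=-v_t\Delta e_i(t)$.

This plays the role of the reduction in [2]. The first term involves only the fixed supervisor $\mathbf 1\{x<u\}$, and the second is controlled by the drift of the weights. For the middle marker, the weights depend on markers 2 and 4. A finite mean makes their steps tend to zero, though at no guaranteed rate. We therefore control them only in Cesàro mean, which is enough.

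**Theorem 4.1.** If $\mathbb E|X_1|<\infty$, then for every $p\in(0,1)$, almost surely $F(q_3(n))\to p$ and $\mathrm{Regret}_n=o(n)$. In particular, $q_3(n)$ converges almost surely to the $p$-quantile whenever that quantile is unique.

### 4.2 Infinite Mean

When the mean is infinite, the steps proposed for marker 4 no longer vanish. A run of large observations raises marker 4, which enlarges the gain of marker 3. The same run leaves marker 3 about to move up. Upward steps of the estimate are therefore systematically longer than downward steps.

**Theorem 4.2.** Let $p=1-1/m$ for an integer $m\ge2$. Suppose that $X_1$ is bounded below and $\mathbb EX_1=\infty$. Then $\mathbb P(q_3(n)\to\xi)=0$ for every $\xi$ with $F(\xi)=p$.

The main difficulty is that rejected proposals can strand marker 4 far in the tail, where the bias disappears for long stretches. The proof shows that this cannot last forever.

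**Corollary 4.1.** Let $p=1-1/m$, let $X_1$ be bounded below, and let its $p$-quantile $\xi$ be unique. The following are equivalent:

1. $\mathbb EX_1<\infty$.
2. $q_3(n)\to\xi$ almost surely.
3. $q_3(n)\to\xi$ with positive probability.
4. $\mathrm{Regret}_n=o(n)$ almost surely.

For example, P² does not consistently estimate the median of the Pareto law $\bar F(x)=1/x$, $x\ge1$.

## 5 Efficiency of the Estimate

With more moments, we can compare P² with the sample quantile, whose asymptotic variance is $p(1-p)/F'(\xi)^2$.

**Theorem 5.1.** Suppose that $\mathbb E|X_1|^r<\infty$ for some $r>2$, that the quantiles $\xi_2,\xi,\xi_4$ of levels $p_2,p,p_4$ are unique, and that $f=F'(\xi)$ exists. Put
$$\lambda=f\cdot\Big[\frac{2p}{1-p}(\xi_4-\xi)+\frac{2(1-p)}p(\xi-\xi_2)\Big].$$
If $\lambda>1/2$, then
$$\sqrt n\,(q_3(n)-\xi)\Rightarrow\mathcal N\Big(0,\ \frac{\lambda^2}{2\lambda-1}\cdot\frac{p(1-p)}{f^2}\Big).$$

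For a uniform distribution $\lambda=1$, so P² is fully efficient. For a Gaussian median $\lambda\approx1.076$, and the variance ratio is about $1.005$.

## 6 Conclusion

Treating the markers of P² as converging supervisors gives consistency under a finite mean, a matching converse, and a central limit theorem. The converse is proved for levels $1-1/m$ and data bounded below. It remains open at other levels and for two heavy tails, as does the rate of convergence when $\lambda\le1/2$.

## References

[1] R. Jain and I. Chlamtac. The P² algorithm for dynamic calculation of quantiles and histograms without storing observations. *Comm. ACM* 28(10), 1985.

[2] A. Balakrishna, B. Thananjeyan, J. Lee, F. Li, A. Zahed, J. E. Gonzalez and K. Goldberg. On-policy robot imitation learning from a converging supervisor. *CoRL*, 2019.

[3] K. Raatikainen. Simultaneous estimation of several percentiles. *Simulation* 49, 1987.

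[4] O. Arandjelović, D.-S. Pham and S. Venkatesh. Two maximum entropy based algorithms for running quantile estimation in non-stationary data streams. arXiv:1411.2250.

[5] M. Greenwald and S. Khanna. Space-efficient online computation of quantile summaries. *SIGMOD*, 2001.

[6] Z. Karnin, K. Lang and E. Liberty. Optimal quantile approximation in streams. *FOCS*, 2016.

[7] G. Cormode, A. Mishra, J. Ross and P. Veselý. Theory meets practice at the median. *KDD*, 2021.

[8] H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.* 22, 1951.

[9] L. Tierney. A space-efficient recursive procedure for estimating a quantile of an unknown distribution. *SIAM J. Sci. Stat. Comput.* 4, 1983.

[10] H. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

[11] V. Fabian. On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* 39, 1968.

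# Supplementary Material

## A Finite Mean

### A.1 Proof of Lemma 4.1

Step 1 changes an inner residual by $p_i$ or $p_i-1$. If an upward move is blocked by $B=1$, then $e_i(n)\le e_{i+1}(n-1)+2$. Otherwise $e_i(n)\le\max(1,e_i(n-1))$. Since $e_5\equiv0$, downward induction on $i$ bounds all residuals above. Likewise, a blocked downward move gives $e_i(n)\ge e_{i-1}(n)-1$, and $e_1\equiv0$, so all residuals are bounded below.

Thus $r_i=p_in+O(1)$, and after a time depending only on $p$ no move is blocked. From then on, a residual outside $(-1,1)$ enters that interval or approaches it by at least $\min(p_i,1-p_i)$ at each step. A residual inside stays inside.

Equation (1) is the rank update. Substituting $r_i=p_in+O(1)$ in the formula for $\gamma$ gives (2). The fallback step is a proper fraction of the gap, and the gap is at most the rejected proposal. Hence $|\Delta q_i|=O(D_i)$ and $|\Delta G_i|=O(D_i)$. ∎

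### A.2 Proof of Lemma 4.2

When $v_t>0$ we have $\psi^i_{t-1}(X_t)\ge\mathbf 1\{X_t<u\}$. Apply (1), and sum $v_t\Delta e_i(t)$ by parts using $|e_i|<1$. ∎

### A.3 Cesàro Control of the Markers

In the rest of Appendix A, $\mathbb E|X_1|<\infty$, statements hold almost surely, and constants may be random. By Borel–Cantelli, the range $Q_n=q_5(n)-q_1(n)$ is $o(n)$. So by (2) all proposals tend to zero. The *record times*, at which $q_1$ or $q_5$ changes, number $O(\log n)$ up to time $n$, by the classical law for records.

The proofs use only properties that are preserved by the reflection $X\mapsto-X$, $i\mapsto6-i$, $p\mapsto1-p$. In particular they do not use the order of updates in step 2. It therefore suffices to prove upper bounds.

**Lemma A.1.** $|q_i(n)|=O(\log n)$ for $i=2,3,4$.

*Proof.* Fix $u$ with $F(u)>p_4$. Put $\varepsilon=F(u)-p_i$, $v_t=G_i(t-1)/t$ and $\chi_t=\min(v_t,1)(p_i-\mathbf 1\{X_t<u\})$. Hoeffding's lemma gives $\mathbb E[e^{8\varepsilon\chi_t}\mid\text{past}]\le1$. So $\sum_{t=s}^n\chi_t$ exceeds $\frac3{8\varepsilon}\log n$ with probability at most $n^{-3}$. By Borel–Cantelli, these sums are at most $O(\log n)$, uniformly in $s\le n$.

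Next, $D_i(t)\le o(1)+\Delta Q_t$, so summation by parts gives $\sum_{t\le n}D_i(t)/t=O(\log n)$. Also $|v_{t+1}-v_t|=O(D_i(t)/t)$.

Choose $N>n_0$ beyond which $v_t\le1$ and all proposals are less than 1. Let $b=1+\max(u,\max_{t\le n}q_{i-1}(t))$. Let $s$ be the last time in $[N,n]$ with $q_i(s)\le b$, or $s=N$ if there is none. For $s+2\le t\le n$ no downward proposal is rejected, so
$$\Delta q_i(t)\le v_td_i(t)+O(D_i(t)/t).$$
Lemma 4.2 now gives $q_i(n)\le\max(b,q_i(N))+O(\log n)$. Since $q_1$ is nonincreasing, induction on $i$ finishes the proof. ∎

Call a sequence *negligible* if its Cesàro means tend to zero.

**Lemma A.2.** Let $Y_n\ge0$. Suppose that, for all large $n$, $n\Delta Y_n\le-\rho_n+\eta_n$ and $\rho_n\ge c\min(Y_{n-1},1)$, where $c>0$ and $\eta$ is negligible. Then $Y_n\to0$ and $\rho$ is negligible.

*Proof.* Let $H_n\to0$ be the Cesàro mean of $\eta$. Then $n\Delta H_n=\eta_n-H_{n-1}$, so $n\Delta(Y-H)_n\le-\rho_n+o(1)$. Fix $\varepsilon\in(0,1)$. Eventually $Y-H$ decreases by at least $c\varepsilon/(4n)$ whenever it exceeds $\varepsilon$, and its upward steps tend to zero. Hence $\limsup Y_n\le\varepsilon$. Summing the hypothesis gives $\sum_{t\le n}\rho_t\le\sum_{t\le n}(\eta_t+Y_{t-1})+O(1)=o(n)$. ∎

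**Lemma A.3.** Let $F(u)>p_i$, and let $u_n\ge u$ and $h_n\ge1$ be adapted and nondecreasing. Put
$$z_n=(q_i(n)-u_n)_+,\qquad Y_n=\frac{z_n^2}{h_n},\qquad v_n=\frac{2z_{n-1}G_i(n-1)}{h_{n-1}}.$$
Let $J_n$ indicate that a downward proposal of marker $i$ is rejected at time $n$. Assume:

- (H1) $v_n$ and $(n\Delta Y_n)_+$ are $O(n^\theta)$ for some $\theta<1/2$.
- (H2) Along non-record times, $|v_{n+1}-v_n|+\big[z_{n-1}D_i(n)+n(\Delta q_i(n))^2\big]/h_{n-1}\to0$.

Then $n\Delta Y_n\le-(F(u)-p_i)v_n+v_nJ_n+\eta_n$ with $\eta$ negligible.

*Proof.* Lemma 4.1 gives $n\Delta q_i(n)\le G_i(n-1)(d_i(n)+J_n)+O(D_i(n))$. Use $(x+y)_+^2\le x_+^2+2x_+y+y^2$, the monotonicity of $u_n$ and $h_n$, and (H2). At non-record times this yields
$$n\Delta Y_n\le v_nd_i(n)+v_nJ_n+o(1).$$
At record times the same holds with error $O(n^\theta)$, which contributes a negligible sequence. Now apply Lemma 4.2. Its error is negligible because $v_n=o(n)$ and $|\Delta v_n|$ is negligible. Finally, $\sum v_n^2/n^2<\infty$, so $v_n(F(u)-\mathbf 1\{X_n<u\})$ is negligible by the martingale strong law. ∎

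### A.4 Proof of Theorem 4.1

Fix $u$ with $F(u)>p$. Choose $u'<u$ with $F(u')>p_2$, and $u^*\ge\max(1,|u|)$ with $F(u^*)>p_4$. Let $S_n=\max(u^*,\max_{t\le n}q_3(t))$. By Lemma A.1 and (2), $\Delta q_3(n)$ and $\Delta S_n$ are $O(\log n/n)$.

**Markers 2 and 4.** Apply Lemma A.3 with
$$(i,u_n,h_n)=(2,\ u',\ \max(1,-q_1(n)))\qquad\text{and}\qquad(4,\ 2S_n,\ \max(1,q_5(n))),$$
with fixed thresholds $u'$ and $u^*$ respectively. In both cases $z_n=O(\log n)$, while $G_i(n)$ and $n|\Delta q_i(n)|$ are $O(h_n+\log n)$. So the quantities in (H1) are $O(\log^2n)$. At non-record times $h_n=h_{n-1}$ and $nD_i(n)=O(h_n+\log n)$. The expression in (H2) is then
$$O\Big(\frac{(h_n+\log n)^2}{nh_n}\Big)=o(1).$$

Suppose that $n$ is large and $z_{n-1}>0$. For marker 2, the lower gap is at least $u'-q_1(n-1)\ge ch_{n-1}$. For marker 4, the lower gap is at least $1/2$, and $q_5-q_3\ge h/2$ at time $n-1$. In both cases $J_n=0$ and $v_n\ge cz_{n-1}\ge c\sqrt{Y_{n-1}}$. By Lemma A.2,
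$$(q_2(n)-u')_+\quad\text{and}\quad(q_4(n)-2S_n)_+\quad\text{are negligible.}\tag{3}$$

**Marker 3.** Take $u_n=u$ and $h_n=S_n^2$. Here $z_n\le2S_n$, $G_3=O(\log n)$ and $D_3\to0$, so (H1) and (H2) hold.

If $v_nJ_n>0$, then $q_2(n-1)\ge q_3(n-1)-o(1)\ge u-o(1)$. By (3), such times have density zero. At those times $G_3\le C(S+(q_4-2S)_+)$, and hence $v_n\le C(1+(q_4-2S)_+)$, with all heights taken at time $n-1$. So $v_nJ_n$ is negligible by (3).

Also $G_3\ge b_3(q_3-q_2)$, which gives $v_n\ge2b_3Y_{n-1}-C(q_2(n-1)-u)_+$. The last term is negligible by (3). Lemmas A.3 and A.2 now give $(q_3(n)-u)_+=o(S_n)$.

If $S_n$ were unbounded, this would fail at the times when $q_3(n)=S_n$. So $S_n$ is bounded and $\limsup q_3(n)\le u$. Letting $F(u)\downarrow p$ and reflecting proves $F(q_3(n))\to p$. By Glivenko–Cantelli, $\mathrm{Regret}_n=n|F(q_3(n))-p|+o(n)$. ∎

Corollary 4.1 follows from this last identity and the two theorems.

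## B Infinite Mean

Translate the data so that $\xi=0$. Let $E=\{q_3(n)\to0\}$, and suppose for contradiction that $\mathbb P(E)>0$. In this appendix, positive constants $c,C$ depend only on $m$ and $F$, and all times are large.

### B.1 Periods and the Upward Bias

*Period* $k$ consists of the $2m$ observations ending at time $2mk+1$. Let $y_k$ and $M_k$ be the values of $q_4$ and $q_5$ at that time, and put $\sigma_k=M_k/(2k)$. Since $a_4=b_4=m$,
$$\gamma_4(n)=\frac{m(q_5-q_3)}n\,(1+O(1/n)).\tag{4}$$
So $\sigma_k$ is essentially the step of marker 4. In this appendix a *record* is a new maximum, and an *exceedance* is an observation above the current $q_4$.

Whenever a target rank $1+(n-1)p_i$ is an integer, the residual is zero. Hence $e_3=0$ at the middle and end of each period, and $e_4=0$ at the end. Following $e_4$ through a period gives this rule:

> The first exceedance causes no move of marker 4, and each later one causes an upward move. A period without an exceedance ends with a downward move. There are no other moves.

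Downward moves of marker 4 thus occur with $e_3(n)=0$. At an upward move, $X_n>q_3$ and $e_3(n-1)\ge-p$, because $e_3$ is a multiple of $1/m$. So $e_3(n)\ge0$. In all cases,
$$e_3(n)\Delta q_4(n)\ge0 .$$
Let $\Gamma_k$ be the event that the first $m-1$ observations of period $k+1$ are below $y_k$ and the next two are above it. Its conditional probability is $F(y_k)^{m-1}\bar F(y_k)^2$. On $\Gamma_k$, marker 4 moves up at a time with $e_3(n)=p$.

Put $w_n=q_3(n)+e_3(n)G_3(n)/n$. If $|q_3(n-1)|\le1/2$, then
$$n\Delta w_n\ge G_3(n-1)\big(p-\psi^3_{n-1}(X_n)\big)+a_3e_3(n)\Delta q_4(n)-C\,\frac{1+|q_4(n-1)|}n-C\,\mathbf 1\{q_4(n-1)\le1\}.\tag{5}$$
To see this, note that $\Delta q_2=O(1/n)$ because the data are bounded below. Marker 3 is updated before marker 4. Hence $n\gamma_3(n)=G_3(n-1)$ and $\Delta G_3=a_3\Delta q_4$, each up to an error $O((1+|q_4(n-1)|)/n)$. Rejection of a downward proposal only increases $\Delta q_3$. Rejection of an upward proposal forces $q_4(n-1)\le1$ and costs at most $C$. Substituting (1) gives (5).

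### B.2 Consequences of Convergence

For $\Lambda>1$, call $k$ a *$\Lambda$-launch* if $4\le y_k\le\sigma_k/\Lambda$ and $k\bar F(M_k)\le1$.

**Lemma B.1.** We have $c/x\le\bar F(x)\le Cx^{-1/4}$ for $x\ge1$. Moreover, almost surely on $E$, $q_4(n)=o(n)$ and there are infinitely many $\Lambda$-launches for each $\Lambda$.

*Proof.* **Step 1: $q_4(n)=o(n)$.** If the first two observations of period $k+1$ are above $q_3$, then marker 3 rises by at least $c(y_k-q_3)/k$. On $E$ the conditional probability of this tends to $(1-p)^2$. The conditional Borel–Cantelli lemma forces $y_k=o(k)$. Within period $k$ we have $q_4\le\max(y_{k-1},y_k)$.

**Step 2: the upper tail bound.** Suppose that $\bar F(x)>x^{-1/4}$ for arbitrarily large $x$. Then $\bar F(K^2)\ge cK^{-1/2}$ for infinitely many integers $K$. For each of them, with probability at least $c$, some period in $(K,2K]$ begins with two observations above $K^2$. Using disjoint windows, this happens infinitely often almost surely. On $E$ it makes marker 4 rise by at least $cK$, which contradicts Step 1.

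**Step 3: comparison of $y_k$ with $\sigma_k$.** Choose $u$ with $2m\bar F(u)\le1/4$. Let $N_k$ count the observations above $u$ in period $k$, and let $W_k=(W_{k-1}+N_k-\frac12)_+$, started at zero. This reflected random walk has bounded increments and negative drift. So almost surely $W_k=O(\log k)$, and its Cesàro means converge to a finite constant.

Fix a large constant $\sigma_*\ge\max(u,1)$. Call $K$ *admissible* if $\sigma_K\ge4\sigma_*$, which implies $\sigma_k\ge\sigma_*$ on $[K,4K]$. On $E$, for large admissible $K$, the ratio $\zeta_k=y_k/\sigma_k$ satisfies
$$\zeta_k\le\max\big(C,\ \zeta_{k-1}+N_k-\tfrac12\big),\qquad K<k\le4K .$$
Indeed, by (4) each step in period $k$ has length at most $\sigma_k(1+o(1))$, and by Step 1 the change of normalization adds at most $o(1)$. This settles the case $\zeta_{k-1}\le2$. If $\zeta_{k-1}>2$, there are at most $N_k$ exceedances. If there are none, a downward step of length $\sigma_k(1+o(1))$ is accepted.

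Iterate the inequality from $K$. Since $\zeta_K=o(K)$ and $\mathbb EN_k\le1/4$, the strong law gives
$$y_k\le\sigma_k(C+W_k),\qquad 2K\le k\le4K.\tag{6}$$

**Step 4: upward moves of marker 4 are rare.** Multiply (5) by $v_n=n/q_5(n-1)\le C/\sigma_*$, and sum over periods $2K+1,\dots,4K$.

- The left side is $o(K)$, because $w_n\to0$ and $nv_n$ has supremum and total variation $O(K)$ on this window.
- By (6), $v_nG_3(n-1)\le C(1+W_k)$ during period $k+1$. So the first term on the right sums to $o(K)$, by $F(q_3)\to p$ and the martingale strong law. (Apply that law with the predictable weights $v_nG_3(n-1)$ truncated at $n^{1/4}$.)
- The second term is nonnegative, and it contributes at least $c$ for each $\Gamma_k$ that occurs.
- The third term sums to $o(K)$. The fourth vanishes during period $k+1$ unless $y_k\le1$.

Replacing each $\mathbf 1_{\Gamma_k}$ by its conditional probability costs $o(K)$. Hence
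$$c\sum_{2K\le k<4K}\bar F(y_k)^2\le\frac C{\sigma_*}\sum_{2K\le k<4K}\mathbf 1\{y_k\le1\}+o(K).$$
For large $\sigma_*$, the left side absorbs the sum on the right. So, along admissible $K$,
$$\sum_{2K\le k<4K}\bar F(y_k)^2=o(K).\tag{7}$$

**Step 5: $\sigma_k\to\infty$.** The infinite mean gives $\limsup\sigma_k=\infty$ almost surely. Suppose that $\liminf\sigma_k<s$ for some $s\ge4\sigma_*$. After a late visit of $\sigma$ above $8s$, let $k$ be the first index with $\sigma_k\le s$. Since $j\sigma_j$ is nondecreasing, $s<\sigma_j\le8s$ for $k/8\le j<k$. Thus $K=\lfloor k/5\rfloor$ is admissible. By (6), $y_j$ is bounded independently of $K$ on half of $[2K,4K)$. This contradicts (7).

So $\sigma_k\to\infty$ on $E$, and therefore almost surely by the zero–one law. It follows that $F(n)^n\to0$, which gives the lower tail bound. Also, every large $K$ is admissible. By (6) and (7), at least $K$ indices $k\in[2K,4K)$ then satisfy $4\le y_k\le C_1\sigma_k$, for a constant $C_1\ge1$. Call these indices *favourable*.

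**Step 6: launches.** Put $\Lambda'=2C_1\Lambda$. There are arbitrarily large $x$ with $\bar F(\Lambda'x)\ge\bar F(x)/\Lambda'^2$, since otherwise the mean would be finite. For $K=\lceil1/\bar F(x)\rceil$ we have $\mathbb P(M_{4K}\le x)\ge c$. Hence
$$\limsup_K K\bar F(\Lambda'M_{4K})>0$$
with positive probability, and so almost surely by the zero–one law.

Let $k\in[2K,4K)$ be favourable. Then $k+1$ is a launch if period $k+1$ has a single exceedance $X$, with $X>\Lambda'M_k$ and $\bar F(X)\le1/(4K)$. This has conditional probability at least $c\min(\bar F(\Lambda'M_k),1/(4K))$, and $M_k\le M_{4K}$. The conditional probabilities of a launch therefore have infinite sum on $E$. Conditional Borel–Cantelli finishes the proof. ∎

### B.3 Cycles of Marker 4

Fix a small $\delta>0$. The state at time $n$ is *safe* if $|q_3(n)|\le\delta$ and $q_4(n)\le\delta n$. An *exit* is a time at which it is not safe. Put $\tau_k=\min(\sigma_k,\delta k)$.

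A *cycle* starts from a safe state at the end of a period $k$ with $2\le y_k\le\sigma_k/4$. Write $y,M,\sigma,\tau$ for the values at its start, and put $\beta=\bar F(y)$. If marker 4 does not move up in the next period, the cycle *completes* with that period. Otherwise it is an *excursion*, and it completes when the downward moves have matched the upward moves in number.

An exit stops the cycle immediately. An excursion also stops, and is said to *abort*, as soon as the cycle has contained both a record and an upward move of marker 4. It aborts as well if it is unfinished after $\ell_*=\lfloor c_0\sqrt{ky/\tau}\rfloor$ periods, where $c_0$ is a small constant.

**Lemma B.2.** Let $\delta$ be small and $\tau$ large. Let $\ell$ be the number of periods that the cycle enters, and let $y'$ be the final height of marker 4. Put $Z'=(k+\ell)y'$ on completion and $Z'=0$ otherwise. Then $\ell\le\sqrt k$, and $y'\ge y/2$ on completion. Conditionally on the past:

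- (i) $\mathbb E\ell\le C$, and both $k\,\mathbb E[|y'-y|;\text{completion}]$ and $\mathbb E\sum_{n\in\text{cycle}}q_4(n-1)$ are at most $C(y+\beta^2\tau)$.
- (ii) The probability of an abort is at most $C\beta\bar F(M)$ through a record, and at most $C\beta^2(\tau/(ky))^8$ through length.
- (iii) $\mathbb EZ'\le ky+C\beta y+C$.

*Proof.* With no exceedance, the downward proposal is about $\sigma$ and is rejected. So $y'=y-(y-q_3)/(k+2)$ and $Z'\le ky+C$. With one exceedance, which has probability at most $C\beta$, we have $y'=y$.

An excursion has probability at most $C\beta^2$. If $\sigma>8m\delta k$, its first upward move is an exit, and the claims follow. So assume $\sigma\le8m\delta k$. Then $\sigma\le8m\tau$, and $2\le\ell_*\le\sqrt k$ if $c_0$ and then $\delta$ are small.

Until the cycle stops, (4) shows that each proposal in its $j$th period equals $\sigma(1+O(j/k))$. By induction all proposals are accepted, and
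$$q_4=y+\nu\sigma+O(j^2\tau/k),\tag{8}$$
where $\nu\ge0$ is the net number of upward moves. The choice of $c_0$ keeps the error below $y/2$.

After the first upward move, $q_4\ge\sigma/2$ until the cycle stops. The net number of moves in a period is its number of exceedances minus one. So surviving $j\ge2$ periods requires $j-1$ further observations above $\sigma/2$. With $\kappa=\bar F(\sigma/2)$, which is small,
$$\mathbb P(\ell>j\mid\text{excursion})\le2^{2mj}\kappa^{j-1}\le(C\kappa)^{j-1}.\tag{9}$$
Equations (8) and (9) give (i). They also give (ii), since a record together with a second exceedance in the first period has probability at most $C\beta\bar F(M)$.

For (iii), consider an excursion that completes in two periods. It has one move in each direction. At the upward move, $B=k+2$ and $A+B\le2k+2$, so
$$\gamma\le\frac M{2(k+2)}+\frac{Cy}k .$$
At the downward move, $B=k+1$ and $A=k+3$, so
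$$\gamma=\frac R{2(k+1)}+\frac L{2(k+3)}\ge\frac M{2(k+1)}-\frac Ck-\frac{C\sigma}{k^2}.$$
Hence $Z'\le ky+Cy-\sigma/2$. This also holds for an excursion stopped by an exit or abort, because then $Z'=0$ and $\sigma\le ky$. Longer excursions have $Z'-ky\le C\ell^2\sigma$ by (8). By (9),
$$\mathbb E[Z'-ky\mid\text{excursion}]\le Cy-\sigma/2+C\kappa\sigma\le Cy .$$
Adding the three cases proves (iii). ∎

### B.4 Proof of Theorem 4.2

We show that an exit follows a safe $\Lambda$-launch $k_0$ with conditional probability at least $1/2$. We choose $\delta$ small, then $\Lambda$ large, and then require $k_0$ to be large. Here $o(1)$ denotes a quantity that is uniformly small for large $\Lambda$ and $k_0$.

**Phase 1: marker 4 descends.** Put $k_1=M_{k_0}/(2\sqrt\Lambda)$ and $s_k=\min(\delta k,M_{k_0}/(2k))\le\tau_k$. For each fixed $\theta>0$,
$$\sum_{k_0\le k\le4k_1}\frac{s_k^{-\theta}}k=O\big((\delta k_0)^{-\theta}+\Lambda^{-\theta/2}\big)=o(1).\tag{10}$$
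Run cycles until an exit, an abort, or a cycle boundary at which $ky_k\ge k_1$ or $y_k\le\tau_k^{1/4}$. Every cycle that is started has $k<k_1$, $\tau_k^{1/4}<y_k\le\sigma_k/\sqrt\Lambda$ and $\beta\le Cs_k^{-1/16}$. So Lemma B.2 applies, and the phase ends by period $2k_1$.

By (iii), $\mathbb EZ'\le ky_k(1+Cs_k^{-1/16}/k)$. Initially $k_0y_{k_0}\le k_1/\sqrt\Lambda$. By (10) and the maximal inequality for nonnegative supermartingales, the level $k_1$ is reached with probability $o(1)$.

The launch condition and the fresh observations give
$$\mathbb E\bar F(M_k)\le\min\Big(\frac1{k_0},\frac1{k-k_0}\Big)\le\frac2k .$$
Also $(\tau_k/(ky_k))^8\le k^{-2}$ at the start of each cycle. By (ii) and (10), an abort has probability $o(1)$. Next apply Markov's inequality at the times $2^jk_0$, using (10) and the monotonicity of $M_k$. With probability $1-o(1)$, we get $k\bar F(M_k)\le s_k^{1/4}$ throughout $[k_0,2k_1]$.

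Thus, with probability $1-o(1)$, either an exit occurs or we reach a safe cycle boundary $k$ at which $\tau=\tau_k$ is large and
$$4\le y_k\le\tau^{1/4},\qquad k\bar F(M_k)\le\tau^{1/4}.$$
The lower bound on $y_k$ comes from the launch condition or from $y'\ge y/2$.

**Phase 2: the bias forces an exit.** Continue with cycles until an exit or an abort. Stop also after a cycle that contains a record, that leaves $|q_4-y_k|>1$, or that ends more than $T=k\tau^{-1/3}$ periods after $k$. The phase lasts at most $2T$ periods. At the start of each of its cycles, the period index $j$ and $\tau_j$ are within a factor two of $k$ and $\tau$.

Give each cycle that is started the weight $\mu=\beta^2\tau/k$, and let $U$ be the total weight. The lower tail bound in Lemma B.1 gives $\mu\ge c\tau^{1/2}/k$. In particular $y/k\le C\mu$ for the starting height $y$ of that cycle.

Divide (5) by $n$, sum over the phase, and take expectations. At an exit, replace $q_4(n)$ by $\min(q_4(n),\delta n)$, which changes both sides equally. Then $|w_n|\le C\delta$ throughout, so the left side is at most $C\delta$.

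On the right, each cycle that begins with the event $\Gamma$ contributes at least $c\tau/k$ through the second term. The only possible exception is a last cycle cut short by an exit, which loses at most $C\delta$. Let $\varepsilon=\sup_{|x|\le\delta}|F(x)-p|$. By (i), the other terms cost at most $C(\varepsilon+\tau^{-1/2})\mu$ per cycle in conditional expectation. Hence
$$(c-C\varepsilon-C\tau^{-1/2})\,\mathbb EU\le C\delta,\qquad\text{so}\qquad\mathbb EU\le C\delta .$$

Each way of stopping without an exit is now unlikely.

- By (i), $|q_4-y_k|>1$ after a completed cycle has probability at most $C\,\mathbb EU$.
- By (ii), an abort through length has probability at most $C\,\mathbb EU$.
- The expected number of periods is at most $Ck\tau^{-1/2}\,\mathbb EU$. So exceeding $T$ periods has probability at most $C\tau^{-1/6}$.
- A record within $2T$ periods has probability at most $CT\bar F(M_k)\le C\tau^{-1/12}$.

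An exit therefore follows the launch with probability at least $1-C\delta-o(1)\ge1/2$.

**The contradiction.** Let $\mathcal S_N$ be the event that every state after time $N$ is safe. By Lévy's zero–one law, its conditional probability tends to 1 almost surely on $\mathcal S_N$. But on $E$ there are infinitely many launches, and at all late ones this conditional probability is at most $1/2$. So $\mathbb P(E\cap\mathcal S_N)=0$ for every $N$. By Lemma B.1, $E\subseteq\bigcup_N\mathcal S_N$ up to a null set. This contradicts $\mathbb P(E)>0$. ∎

## C Proof of Theorem 5.1

Now $Q_n=o(n^{1/r})$ almost surely, and $q_3(n)\to\xi$ by Theorem 4.1. For $i\in\{2,4\}$ and $u>\xi_i$, apply Lemma A.3 with $u_n=u$ and $h_n=1$. The quantities in (H1) are $O(n^{1/r}\log n)$, and the expression in (H2) is $O(n^{2/r-1})$.

When $q_i>u$, its lower gap is eventually bounded away from zero. So $v_nJ_n=0$ and $v_n\ge cz_{n-1}$. Lemma A.2 and reflection give $q_i(n)\to\xi_i$. Hence $G_3\to g:=\lambda/f$, and eventually no proposal of marker 3 is rejected. Also $D_3(n)=O(Q_n/n)=o(n^{-1/2})$.

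Put $w_n=q_3(n)-\xi+e_3(n)G_3(n)/n$ and $V_n=F(q_3(n-1))-\psi^3_{n-1}(X_n)$. Differentiability gives $F(q_3(n-1))-p=f_nw_{n-1}+O(1/n)$, with $f_n$ predictable and $f_n\to f$. By (1) and (2), almost surely,
$$n\Delta w_n=-\lambda_nw_{n-1}+g_nV_n+o(n^{-1/2}),$$
where $g_n=G_3(n-1)$ and $\lambda_n=f_ng_n$.

We use the scalar case of Fabian's theorem [11, Theorem 2.2] for a recursion of this form. Its hypotheses are that $\lambda_n$ and $g_n$ are predictable and converge almost surely to constants $\lambda>1/2$ and $g$, and that the $V_n$ are bounded martingale differences whose conditional variances converge almost surely to a constant $s^2$. Its conclusion is $\sqrt n\,w_n\Rightarrow\mathcal N(0,g^2s^2/(2\lambda-1))$.

Here $s^2=p(1-p)$ and $w_n=q_3(n)-\xi+O(1/n)$, which proves the theorem. ∎
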